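# Executing Charge Increment Plans under a Hard Grid Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Charge increment models bring non-linear battery behavior into vehicle scheduling by deciding how much energy each vehicle receives per time step. They treat a grid limit as a bound on the energy per step. A battery may have to take most of its increment early in the step, however, so a plan that is feasible in the model can be impossible to carry out on time. We determine how late the vehicles must be allowed to leave if a constant power limit is enforced at every instant and no charge is fed back. For concave charging power profiles, the worst case is exactly $3/2$ time steps, regardless of fleet size and horizon. We also give its exact value under every positive bound on the slopes of these profiles. For general non-increasing profiles and a horizon of $T$ steps, the worst case is $(1+o(1))\ln T$ steps, even if the whole plan is known in advance.

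**2012 ACM Subject Classification** Theory of computation → Scheduling algorithms; Applied computing → Transportation

**Keywords and phrases** Electric Vehicle Scheduling, Non-linear Charging, Charge Increment Domain, Grid Limit, Time Discretization, Tardiness

## 1 Introduction and Problem Overview

The vehicles at a depot share a grid connection, and the power each of them accepts falls as its *state of charge* (*soc*) rises. Löbel, Borndörfer, and Weider [5] describe a battery by a *charging power profile*, which maps the *soc* to the maximum charge rate. They bound the charge increment of a time step by what full power would deliver, and show that the resulting *charge increment domain* is convex if the profile is concave. The grid limit becomes one linear inequality per step. The approach is developed into a bus scheduling model in [6], and [9] uses a similar one for profiles with a linear decline.

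The battery constraint of such a model relies on a rate that varies within the step, whereas the grid constraint sees only the average rate. The two need not be satisfiable together. Hence we ask: *if the grid limit is enforced at every instant, how far must the vehicles fall behind the plan?* A plan may use the entire grid capacity in every step, so that lost energy is never made up. It is therefore not clear that the delay stays bounded.

The closest earlier work is that of Schaden et al. [7], who already discuss this mismatch. Besides the exact increment bound, they consider a conservative one that permits a constant rate within each step. It is safe, but slows down every step in which the profile declines. To our knowledge, no bound on the delay needed by the exact model is known.

Related questions have been studied in processor scheduling, where the maximum rate of a job is fixed. Devi and Anderson [1] and Valente [8] bound the tardiness of the earliest-deadline-first rule. Kuszmaul [3] proves a logarithmic backlog bound for the multi-processor cup game. From this literature we take the priority rule, whose least-laxity relative is also used for charging [4], and the device of looking back to the last moment of spare capacity. With fixed maximum rates, however, our question is trivial, since constant rates execute every plan on time. The delays studied here are caused by the batteries and affect every execution.

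In this paper we show that the worst-case delay grows like the natural logarithm of the horizon for general profiles, and that it equals $3/2$ steps for concave ones. Throughout, the grid limit is constant and charge rates are non-negative.

## 2 Executing a Plan

We measure time in steps and charge in units of energy, chosen such that both the step size $\theta$ and the grid limit equal $1$. We write $x^+=\max(x,0)$.

▶ **Definition 1.** *A* charging power profile *of a battery of capacity $C$ is a continuous, non-increasing function $f:[0,C]\to[0,\infty)$ that is positive on $[0,C)$.*

Charging an empty battery to $y$ at full power takes time $\tau(y)=\int_0^y dz/f(z)$. We only consider states for which this is finite. The inverse $\zeta$ of $\tau$, continued by the value $C$, is the maximum power charge curve of [5], and
$$\Delta\zeta(y)=\zeta(\tau(y)+1)-y$$
is the largest increment of one step. Since $\tau$ is convex, $\zeta$ is concave and $\Delta\zeta$ is non-increasing. For states $y\le y'$, we have $y'-y\le\Delta\zeta(y)$ if and only if $\tau(y')-\tau(y)\le1$.

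▶ **Definition 2.** *A* plan *with horizon $T$ consists of finitely many recharge events $v$. Each has a profile $f_v$, integer arrival and departure times $0\le a_v<b_v\le T$, and charge states $y_{v,0},\dots,y_{v,T}$. The increments $\varphi_{v,i}=y_{v,i}-y_{v,i-1}$ vanish unless $a_v<i\le b_v$, and they satisfy*
$$0\le\varphi_{v,i}\le\Delta\zeta_v(y_{v,i-1}),\qquad \sum_v\varphi_{v,i}\le1. \tag{1}$$
*The plan has* margin *$\varepsilon\in[0,1)$ if all these sums are at most $1-\varepsilon$.*

Different visits of one vehicle are different events. Any inner approximation of the charge increment domain also produces plans in this sense.

▶ **Definition 3.** *An* execution *of a plan consists of Lipschitz functions $Y_v:\mathbb R\to[y_{v,0},y_{v,T}]$ with $Y_v(t)=y_{v,0}$ for $t\le a_v$ and, almost everywhere,*
$$0\le Y_v'\le f_v(Y_v),\qquad \sum_vY_v'\le1. \tag{2}$$
*It has* delay *$D\ge0$ if $Y_v(b_v+D)=y_{v,T}$ for all $v$. It* tracks *the plan with delay $D$ if $Y_v(i+D)\ge y_{v,i}$ for all $v$ and $i$.*

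Tracking is the stronger requirement. Our upper bounds provide it, while our lower bounds use only the final charge states. The *worst-case delay* of a class of plans is the supremum, over its plans, of the least delay of an execution. Note that $\tau_v(Y_v)$ grows at rate at most $1$, with equality while an unfinished event is charged at full power.

▶ **Example 4.** Let $\lambda>0$, $C=1/(1-e^{-\lambda})$, and $f(y)=\lambda(C-y)$. Then $\Delta\zeta(0)=1$, so charging from $0$ to $1$ in one step is a plan. Finishing on time requires full power throughout, starting at
$$\rho(\lambda)=\frac{\lambda}{1-e^{-\lambda}}>1. \tag{3}$$
As $\rho$ is unbounded, no fixed margin makes all plans executable without delay. If a new such event arrives in every step and they are served one after another, the delay grows linearly in $T$.

All our executions come from one rule. Suppose that every event is given *milestones* $y_{v,0}=m_{v,0}\le\dots\le m_{v,J}=y_{v,T}$. Call $v$ *$j$-active* at time $t$ if $a_v\le t$ and $Y_v(t)<m_{v,j}$. The charge still missing for milestone $j$, and the power these events can accept, are
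$$U_j(t)=\sum_v\big(m_{v,j}-Y_v(t)\big)^+,\qquad R_j(t)=\sum_{v\ j\text{-active}}f_v(Y_v(t)).$$

▶ **Lemma 5.** *There is an execution such that, for all $j$ and almost all $t$,*

(i) *$U_j'(t)=-\min(1,R_j(t))$,*

(ii) *if $R_j(t)\le1$, every $j$-active event is charged at full power.*

**Proof.** Treat the pairs $(j,v)$ with $j\ge1$ in lexicographic order. Let $c(t)$ be the grid power left over by the earlier pairs. Pair $(j,v)$ starts at $a_v$ if $j=1$, and when $(j-1,v)$ ends otherwise. It follows a Carathéodory solution of $Y_v'=\min(f_v(Y_v),c(t))$ until $m_{v,j}$ is reached. This takes finite time, because $c=1$ once all earlier pairs have ended.

At any time, the $j$-active events are those with a running pair of index at most $j$. These pairs precede all other running pairs, and each takes as much of the remaining power as it can. This gives (i) and (ii). ◀

▶ **Observation 6.** *Once all events with $m_{v,j}>y_{v,0}$ have arrived, $R_j$ is non-increasing, and hence $U_j$ is convex.*

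## 3 Delays for General Profiles

We first use the planned charge states themselves as milestones.

▶ **Theorem 7.** *Every plan with horizon $T$ can be tracked with delay $1+\ln T$. If it has margin $\varepsilon>0$, it can be tracked with delay $\ln(1/\varepsilon)$.*

**Proof.** Let the plan have margin $\varepsilon\ge0$, and define
$$D_0=0,\qquad D_j=D_{j-1}+e^{-D_{j-1}}-\varepsilon.$$
The map $D\mapsto D+e^{-D}-\varepsilon$ is non-decreasing on $[0,\infty)$, and $D_1\ge D_0$. Hence the sequence is non-decreasing, and for $\varepsilon>0$ it is bounded by the fixed point $\ln(1/\varepsilon)$. From $e^w\le1+(e-1)w$ on $[0,1]$ we get $e^{D_j}\le e^{D_{j-1}}+e-1$, so $D_T\le1+\ln T$.

Apply Lemma 5 with $m_{v,j}=y_{v,j}$ and put $u_j(x)=U_j(j+x)$. Let $\psi(z)=e^z-1-z$ for $z\le0$ and $\psi(z)=0$ for $z\ge0$. This function is convex, differentiable, and non-increasing. We show by induction that
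$$u_j(x)\le\psi(x-D_j)\qquad\text{for all }x\ge0. \tag{4}$$
Setting $x=D_j$ then proves the theorem.

We have $u_0=0$. Let $j\ge1$ and $D=D_j$. By Observation 6, $R_j$ is non-increasing from time $j-1$ on, and $u_j$ is convex on $[-1,\infty)$. Let $x^*=\inf\{x\ge-1\mid R_j(j+x)\le1\}$. We consider three ranges of $x$.

First, the induction hypothesis gives
$$u_j(-1)\le u_{j-1}(0)+1-\varepsilon\le\psi(-D_{j-1})+1-\varepsilon=D.$$
Since $u_j$ has slope $-1$ up to $x^*$,
$$u_j(x)\le D-1-x\le\psi(x-D)\qquad\text{for }-1\le x\le x^*. \tag{5}$$
In particular, $x^*\le D-1$.

Second, let $x\ge x^*+1$ and $t=j+x-1$. An event with $Y_v(t+1)<y_{v,j}$ is charged at full power on $[t,t+1]$. Thus $\tau_v(Y_v(t))<\tau_v(y_{v,j})-1\le\tau_v(y_{v,j-1})$, and
$$Y_v(t+1)-Y_v(t)=\Delta\zeta_v(Y_v(t))\ge\Delta\zeta_v(y_{v,j-1})\ge\varphi_{v,j}.$$
This means $y_{v,j}-Y_v(t+1)\le y_{v,j-1}-Y_v(t)$. Summing over these events yields $u_j(x)\le u_{j-1}(x)\le\psi(x-D)$.

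Third, let $z=x^*+1-D\le0$. The tangent to $\psi(\,\cdot-D)$ at $x^*+1$ takes the value
$$\psi(z)-\psi'(z)=-z=D-1-x^*$$
at $x^*$. By (5) and the second case, $u_j$ is bounded by this tangent at both ends of $[x^*,x^*+1]$. By convexity of $u_j$, the same holds in between. The tangent lies below $\psi(\,\cdot-D)$, which completes (4). ◀

No execution does substantially better. We construct a pattern that wastes a little grid capacity and repeat it until the losses add up, as is also done for cup games in [3]. Here the pattern is fixed in advance.

▶ **Theorem 8.** *For every integer $D\ge1$, there is a plan with horizon $T\le3(D+2)^3e^{D+4}$ that has no execution with delay $D$. This remains true if the grid limit in (2) is raised to $1+\delta$, where $\delta=e^{-D-4}/(4(D+2)^2)$. The profiles of the plan are scaled copies of one differentiable profile.*

**Proof.** Let $k=D+2$, $L=k^2$, $q=1-1/k$, and $p=1-(D+1)/L$. Then $q<p<1$ and
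$$q^L\ge e^{-k^2/(k-1)}\ge e^{-D-4}.$$
Choose $p'\in(q,p)$, and $h\ge1$ so large that $p'/h+(1-p')/(1-q)\le1$. Let $g$ be a differentiable profile on $[0,k+2]$ that equals $h$ on $[0,p']$, equals $1-q$ on $[p,k+1]$, and vanishes at $k+2$. Starting from empty, $g$ admits an increment of $1$ followed by $L$ increments of $1-q$.

The plan consists of $n=\lceil3De^{D+4}\rceil$ consecutive periods of $L$ steps, so $T=nL$ obeys the stated bound. Measure time from the start of a period. Its event $j\in\{1,\dots,L\}$ has the profile $y\mapsto q^{j-1}g(y/q^{j-1})$, arrives empty at time $j-1$, and departs at time $L$. It receives $q^{j-1}$ in step $j$ and $w_j=(1-q)q^{j-1}$ in every later step of the period. The load of step $i$ is $q^{i-1}+\sum_{j<i}w_j=1$.

Suppose that there is an execution with delay $D$ under the limit $1+\delta$, and let $\iota=(1-\sum_vY_v')^+$. We claim that every period satisfies
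$$\int_D^L\iota(t)\,dt\ge q^L. \tag{6}$$
Only the events of this period can draw power during $(D,L)$. Call the first $pq^{j-1}$ units of charge of event $j$ its *head*. After its head, the event draws at most $w_j$.

Let $\pi(1),\dots,\pi(L)$ be the order in which the heads are completed, and put $c_r=1-\sum_{l\le r}w_{\pi(l)}$. Then $c_0=1$ and $c_L=q^L$. Give every unit of charge in the head of $\pi(l)$ the weight $1/c_{l-1}$. By the inequality of arithmetic and geometric means, the total weight is
$$\frac p{1-q}\sum_{l=1}^L\Big(1-\frac{c_l}{c_{l-1}}\Big)\le\frac{pL}{1-q}\big(1-c_L^{1/L}\big)=L-D-1. \tag{7}$$

Consider a time in $(D,L)$ at which exactly $r$ heads are complete. Their events draw at most $1-c_r$, so the remaining heads receive at least $c_r-\iota$. Their weights are at least $1/c_r$. Weight is therefore delivered at a rate of at least $1-\iota/c_r\ge1-\iota/q^L$. Integrating over $(D,L)$ and comparing with (7) proves (6).

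All $T$ units of charge are delivered by time $T+D$, so $T\le(1+\delta)(T+D)-nq^L$. With $D\le T$ and $\delta\le q^L/(4L)$, we obtain
$$nq^L\le D+2\delta nL\le D+nq^L/2.$$
This contradicts $nq^L\ge3D$. ◀

▶ **Corollary 9.** *As $T\to\infty$, the worst-case delay of plans with horizon $T$ lies between $\ln T-3\ln\ln T-O(1)$ and $\ln T+1$. As $\varepsilon\to0$, that of plans with margin $\varepsilon$ and arbitrary horizon lies between $\ln\frac1\varepsilon-2\ln\ln\frac1\varepsilon-O(1)$ and $\ln\frac1\varepsilon$.*

**Proof.** The upper bounds are Theorem 7. For the first lower bound, take the largest $D$ with $3(D+2)^3e^{D+4}\le T$ in Theorem 8 and append empty steps. For the second, take the largest $D$ with $\delta\ge2\varepsilon$ and scale all charges and profiles by $1-\varepsilon$. The grid limit then corresponds to $1/(1-\varepsilon)\le1+\delta$ in the unscaled plan. ◀

## 4 Delays for Concave Profiles

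The profile $g$ drops and then levels off, which a concave profile cannot do. We now show that concavity removes the dependence on the horizon.

▶ **Definition 10.** *A plan has* steepness *at most $\Lambda\in[0,\infty]$ if every $f_v$ is $\Lambda$-Lipschitz on $[y_{v,0},y_{v,T}]$. The value $\Lambda=\infty$ imposes no condition.*

In the original time units, $\Lambda$ bounds $\theta\,|f_v'|$. For $0<\lambda<\infty$, let
$$\sigma(\lambda)=\max_{0\le s\le1}\Big(s+\frac1\lambda\ln\big(1-s+se^{-\lambda}\big)\Big)=\frac{\rho(\lambda)-1-\ln\rho(\lambda)}{\lambda}, \tag{8}$$
where the maximum is attained at $s=(\rho(\lambda)-1)/\lambda$. We extend $\sigma$ continuously by $\sigma(0)=0$ and $\sigma(\infty)=1$. Hoeffding's lemma [2] for a Bernoulli variable states that $\ln(1-s+se^{-\lambda})\le-\lambda s+\lambda^2/8$. Hence
$$\sigma(\lambda)\le\min(1,\lambda/8). \tag{9}$$

For the next two lemmas we fix one event and drop its index. Let $\hat y:\mathbb R\to[y_0,y_T]$ interpolate the planned states linearly and be constant outside $[0,T]$. The battery may be unable to follow $\hat y$, but the time it lacks does not accumulate.

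▶ **Lemma 11.** *If $f$ is $\lambda$-Lipschitz on $[y_0,y_T]$, where $\lambda\in[0,\infty]$, then*
$$\tau(\hat y(t))-\tau(\hat y(s))\le t-s+\sigma(\lambda)\qquad\text{for all }s\le t.$$

**Proof.** Let $\ell$ interpolate the values $\tau(y_i)$ in the same way. It is $1$-Lipschitz by (1), so it suffices to show $\ell-\sigma(\lambda)\le\tau\circ\hat y\le\ell$. The right inequality follows from convexity of $\tau$. The left one is immediate for $\lambda\in\{0,\infty\}$.

Otherwise, $(e^{\lambda\tau}f)'=e^{\lambda\tau}(\lambda+f')\ge0$ almost everywhere on $[y_0,y_T]$. Thus $(e^{-\lambda\tau})'=-\lambda/(e^{\lambda\tau}f)$ is non-decreasing, and $e^{-\lambda\tau}$ is convex there. For $u\in[0,1]$ and $h=\tau(y_{i+1})-\tau(y_i)\le1$, this gives
$$\ell(i+u)-\tau(\hat y(i+u))\le uh+\frac1\lambda\ln\big(1-u+ue^{-\lambda h}\big).$$
The right-hand side is non-decreasing in $h$, and so it is at most $\sigma(\lambda)$. ◀

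We take our milestones from the curve $M$ that follows $\hat y$ as closely as the battery allows without overtaking it. It is defined by
$$\tau(M(t))=\min_{u\ge0}\big(\tau(\hat y(t-u))+u\big). \tag{10}$$
The function $\tau\circ M$ is non-decreasing and $1$-Lipschitz. If the steepness is at most $\Lambda$, then Lemma 11 and the monotonicity of $\hat y$ yield
$$y_0\le M(t)\le\hat y(t)\le M(t+\sigma(\Lambda)). \tag{11}$$

▶ **Lemma 12.** *Let $f$ be concave and $D\ge1/2$. Every state $y\ge M(t)$ satisfies*
$$\hat y(t+D)-y\le D\,f(y).$$

**Proof.** We may assume $y<\hat y(t+D)$, so that $y<C$ and $f$ has a finite right derivative $-\lambda\le0$ at $y$. Let $\tilde f$ agree with $f$ on $[0,y]$ and continue linearly with slope $-\lambda$ on $[y,C]$. By concavity, $\tilde f\ge f$ and $\tilde f$ is $\lambda$-Lipschitz. The planned increments are therefore also admissible for $\tilde f$, whose charging time $\tilde\tau$ agrees with $\tau$ on $[0,y]$.

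By (10), there is $s\le t$ with $\tau(\hat y(s))+t-s\le\tau(y)$. In particular, $\hat y(s)\le y$. Lemma 11 for $\tilde f$ and (9) give
$$\tilde\tau(\hat y(t+D))\le\tilde\tau(\hat y(s))+t+D-s+\lambda/8\le\tilde\tau(y)+D+\lambda/8.$$
For $\lambda=0$ this is the claim. For $\lambda>0$, integrating along the linear part of $\tilde f$ turns it into
$$\hat y(t+D)-y\le\frac{f(y)}\lambda\Big(1-e^{-\lambda D-\lambda^2/8}\Big).$$
Put $z=\lambda D$. Since $D\ge1/2$, we have $\lambda^2/8\le z^2/2$. The claim now follows from $e^{-z-z^2/2}\ge1-z$, which holds for all $z\ge0$. ◀

▶ **Theorem 13.** *Every plan with concave profiles and steepness at most $\Lambda\in[0,\infty]$ can be tracked with delay*
$$\frac12+\sigma(\Lambda)\le\min\Big(\frac32,\ \frac12+\frac\Lambda8\Big).$$

**Proof.** Let $\eta=1/N$ for a positive integer $N$. Apply Lemma 5 with $m_{v,j}=M_v(j\eta)$ for $j=0,\dots,(T+1)N$. These are milestones by (11). With $d(t)=\frac12+2\eta+4\eta t$, we show by induction on $j$ that
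$$Y_v(t+d(t))\ge M_v(t)\qquad\text{for }t=j\eta\text{ and all }v. \tag{12}$$
The case $j=0$ is trivial. Let $j\ge1$, $t=j\eta$, and
$$D=d(t)-\eta=d(t-\tfrac12)+\eta\ge\tfrac12+\eta.$$

We first show that
$$Y_v(s)\ge M_v(s-D)\qquad\text{for all }s\le t. \tag{13}$$
Round $s-D$ up to a multiple $t'$ of $\eta$. Then $t'\le s-d(t-\frac12)\le t-\frac12$. If $t'\le0$, then $M_v(s-D)=y_{v,0}$ and there is nothing to prove. Otherwise $t'+d(t')\le s$, and the induction hypothesis gives $Y_v(s)\ge M_v(t')\ge M_v(s-D)$.

Next we bound $U_j(t)$. The set $S=\{s\le t\mid R_j(s)\le1\}$ contains all negative times. Let $s\in S$. By (11), (13), and Lemma 12, an event that is $j$-active at time $s$ contributes at most
$$\hat y_v(t)-Y_v(s)\le\hat y_v(t)-\hat y_v(s)+Df_v(Y_v(s))$$
to $U_j(s)$. An event that has not yet arrived contributes at most $\hat y_v(t)-\hat y_v(s)$, and all others contribute nothing. As $\sum_v\hat y_v$ is $1$-Lipschitz by (1),
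$$U_j(s)\le t-s+DR_j(s)\le t-s+D.$$
By continuity, $U_j(s)\le t-s+D$ also holds for $s=\sup S$. From there to $t$, the slope of $U_j$ is $-1$. Hence $U_j(t)\le D$.

Since $m_{v,j}\le\hat y_v(t)$, Observation 6 applies from time $t$ on. If $R_j$ exceeded $1$ at some time after $t+D$, it would have done so since $t$, and $U_j$ would be negative. So all $j$-active events are charged at full power after $t+D$. Moreover, $t+D\ge t-\eta+d(t-\eta)$, so every event has reached $m_{v,j-1}$ by then. Reaching $m_{v,j}$ from there takes at most $\eta$ at full power. This proves (12).

Finally, let $N\to\infty$. The executions are uniformly bounded and $1$-Lipschitz, so a subsequence converges locally uniformly. The integrated form of (2) passes to the limit, which is therefore an execution. By (12), it satisfies $Y_v(t+\frac12)\ge M_v(t)$ on $[0,T+1]$. Setting $t=i+\sigma(\Lambda)$ and using (11) completes the proof. ◀

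Both summands are necessary. A long stream of batteries with a very gentle decline forces a backlog of almost half a step, and one steep battery then adds $\sigma(\Lambda)$.

▶ **Theorem 14.** *For every $\Lambda\in(0,\infty]$, the worst-case delay of plans with concave profiles and steepness at most $\Lambda$ is exactly $\frac12+\sigma(\Lambda)$. In particular, it is $3/2$ for the class of all plans with concave profiles.*

**Proof.** Only the lower bound remains, and by continuity of $\sigma$ we may assume $\Lambda<\infty$. Fix $\lambda\in(0,\Lambda]$ and a positive integer $n$.

Event $v\in\{1,\dots,n\}$ arrives empty at time $v-1$, departs at time $n$, and is planned at full power. Its profile is $\lambda(C_v-y)$, where $C_1=1/(1-e^{-\lambda})$ and $C_v=1$ for $v\ge2$. Inductively, the batteries present at the start of each of the first $n$ steps have a total free capacity of $C_1$, and the step delivers $C_1(1-e^{-\lambda})=1$. Step $n+1$ is occupied by the event of Example 4 with parameter $\Lambda$.

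Consider an execution with delay $D$. The unused grid energy $B(t)=t-\sum_vY_v(t)$ is non-decreasing, with $B(0)=0$. Put
$$\beta=\frac1\lambda-\frac1{e^\lambda-1}\in\big(0,\tfrac12\big).$$
At a time $t\in(i-1,i)$ with $i\le n$, the free capacity of the batteries present is
$$C_1+i-1-\sum_vY_v(t)=\frac1\lambda-\beta+(i-t)+B(t).$$
They accept at most $\lambda$ times this amount as power, so
$$B'(t)\ge\lambda\big(\beta-B(t)-(i-t)\big).$$
Suppose that $\gamma=\beta-B(n)$ is positive. Integrating over the intervals $[i-\gamma,i]$ gives $\frac12>B(n)\ge n\lambda\gamma^2/2$. In any case, therefore, $B(n)\ge\beta-(n\lambda)^{-1/2}$.

The last event has $\tau(s)=-\frac1\Lambda\ln(1-s+se^{-\Lambda})$ and $\tau(1)=1$. Let $s\in[0,1]$. To finish by $n+1+D$, this event must hold at least $s$ at time $n+D+\tau(s)$. All other events are complete by then. Comparing the charge needed with the charge that can have been delivered, we get
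$$n+s\le n-B(n)+D+\tau(s).$$
Maximizing over $s$ yields $D\ge\beta-(n\lambda)^{-1/2}+\sigma(\Lambda)$. Now let $n\to\infty$ and then $\lambda\to0$, so that $\beta\to1/2$. ◀

The worst case thus jumps at $\Lambda=0$. Linear charging needs no delay, while an arbitrarily slight decline of the profile can cost half a step over a long horizon.

▶ **Corollary 15.** *Let all profiles be concave. If a plan ends every event two steps before the vehicle is actually unplugged, then all planned final charge states can be reached on time without ever exceeding the grid limit. One step suffices if the steepness is at most $4$, but not in general.*

This buffer adds no variables or constraints to the model, although the vehicles keep their chargers during it. Conversely, sampling any continuous charging schedule with integer arrival and departure times gives a plan. For such time windows and concave profiles, the smallest workable grid limit therefore lies between the optima of the exact increment model without and with the buffer. We leave open the case of time-dependent limits, as well as the $\ln\ln$ terms in Corollary 9.

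The difference between the two classes of profiles comes from Lemma 12. A battery falls behind the interpolated plan only where its profile declines. If the profile is concave, the decline continues at least as steeply, so the plan must slow down as well, and half a step of this slowdown offsets the loss. Concavity, which makes the charge increment domain convex in [5], thus also keeps the plans within a bounded delay of what the depot can deliver.
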